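# A SHORT CONVERGENCE PROOF FOR AN INEXACT GENERALIZED PROXIMAL POINT ALGORITHM IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Silva and Svaiter proposed an inexact Bregman proximal method, with relative and summable errors, for maximal monotone operators in reflexive Banach spaces. We derive their convergence theorems from one estimate for averages of consecutive iterates. The stepsizes are bounded away from zero. The regularizing function is finite, Gateaux differentiable and uniformly totally convex, and its Bregman distance has bounded right level sets. The approximate proximal points are then bounded if and only if the operator has a zero, and in that case all their weak cluster points are zeroes. If a zero exists and the gradient is weakly sequentially continuous, the iterates converge weakly. The proof needs nothing from monotone operator theory beyond the definitions, and it removes the original hypothesis that the gradient be uniformly continuous on bounded sets.

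**Key words.** Proximal point method, Bregman distance, reflexive Banach space, maximal monotone operator, ergodic average.

**AMS subject classifications.** 47H05, 90C25, 90C30.

## 1 Introduction

Given a maximal monotone operator $T:B\rightrightarrows B^*$ on a real reflexive Banach space $B$, we are concerned with the problem

$$\text{find } x\in B \text{ with } 0\in T(x). \tag{1.1}$$

The generalized proximal point method, studied in this setting by Burachik and Scheimberg [5], fixes a convex function $f$ and obtains $p^{k+1}$ from $p^k$ by solving

$$0\in c_kT(x)+\nabla f(x)-\nabla f(p^k). \tag{1.2}$$

Relative error criteria for such subproblems were developed by Solodov and Svaiter [19, 20] and, in Banach spaces, by Iusem and Gárciga Otero [10]. Da Silva and Svaiter [8] allowed a relative error, a summable error and an enlargement of $T$ at the same time. Their main results are Theorems 4.4, 4.5 and 4.7 of [8], on weak cluster points, weak convergence and unsolvable problems respectively.

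Their proof has two separate mechanisms. To identify cluster points, it shows that the residuals and the enlargement parameters tend to zero, and then uses the demiclosedness of the enlargement [6]. Uniform continuity of $\nabla f$ on bounded sets enters here. To treat unsolvable problems, it adds the normal cone of a ball to $T$. It then invokes the sum theorem [17] and an existence theorem for operators with bounded domain [18], and applies the convergence result to the new operator. Vanishing residuals also underlie the recent finite-dimensional analysis in [12, Theorem 3.14]. The general theorem on exact iterations in [3, Theorem 2.8] makes the identification of cluster points a hypothesis, to be checked in each application.

We replace both mechanisms by a single estimate, (3.5), for the average of $n$ consecutive iterates starting at index $m$.

- Taking $m=0$ and $n\to\infty$ produces a zero from a bounded sequence.
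- Letting $m\to\infty$ along a subsequence, and then $n\to\infty$, shows that weak cluster points are zeroes.

No convergence of residuals, demiclosedness, auxiliary operator, sum theorem or existence theorem is needed. The three theorems follow with their full conclusions, under the hypotheses of [8] with uniform continuity omitted. Section 5, which is independent of the proof, shows that the residuals can then fail to converge to zero in norm.

Several ingredients are known. The one-step inequality (3.4) is standard; compare [20], [8, Lemma 3.3] and [9, Lemma 2.5]. Averages of proximal iterates go back to Brézis and Lions [1] and Lions [13]. For hybrid methods they are studied in [15, 9, 12], and [9] considers arbitrary blocks of indices. Deducing existence from bounded averages is also a familiar device; see [11]. The passage from block averages to a slowly varying sequence is the Tauberian idea of Lorentz [14], used by Bruck [2] for nonexpansive maps. The argument for uniqueness of the cluster point is Opial's [16], as adapted in [8]. Our contribution is to let the block estimate do the work of both mechanisms above, and thereby to remove uniform continuity. We have not found this in the literature.

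## 2 Theoretical preliminaries

By a weak cluster point we mean the weak limit of a subsequence. Since $B$ is reflexive, every bounded sequence has one, and it converges weakly if it has only one.

Maximality of $T$ is used only in the form

$$\langle w,u-y\rangle\le0\ \text{ for all } y\in B,\ w\in T(y)\quad\Longrightarrow\quad 0\in T(u). \tag{2.1}$$

Indeed, the premise says that adding $(u,0)$ to the graph of $T$ preserves monotonicity. For $\varepsilon\ge0$, the enlargement of [4] is

$$T^\varepsilon(x)=\{v\in B^*:\ \langle v-w,x-y\rangle\ge-\varepsilon\ \text{ for all } y\in B,\ w\in T(y)\}. \tag{2.2}$$

Let $f:B\to\mathbb R$ be convex and Gateaux differentiable, with Bregman distance

$$D_f(x,p)=f(x)-f(p)-\langle\nabla f(p),x-p\rangle\ \ge0 .$$

Since $D_f(\cdot,p)$ differs from $f$ by an affine function, expanding the definition gives

$$D_f(y,p)-D_f(y,q)=D_f(x,p)-D_f(x,q)+\langle\nabla f(p)-\nabla f(q),x-y\rangle, \tag{2.3}$$

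$$D_f(y,p)+D_f(2z-y,p)=2D_f(z,p)+f(y)+f(2z-y)-2f(z). \tag{2.4}$$

Put $\nu_f(q,t)=\inf\{D_f(y,q):\|y-q\|=t\}$. The assumptions of [8] are the following.

**A1** The set $\{p:D_f(y,p)\le r\}$ is bounded for every $y\in B$ and $r\ge0$.

**A2** $\nabla f$ maps $B$ onto $B^*$.

**A3** $\nabla f$ is uniformly continuous on bounded sets.

**A4** (Uniform total convexity.) $\inf_{q\in K}\nu_f(q,t)>0$ for every bounded $K\subset B$ and every $t>0$.

The next consequence of **A4** is well known [7, Lemma 2.1.2].

**Lemma 2.1** *Assume **A4**. If $\{q^k\}$ is bounded and $D_f(y^k,q^k)\to0$, then $\|y^k-q^k\|\to0$. In particular, $D_f(y,q)=0$ implies $y=q$.*

*Proof.* The function $D_f(\cdot,q)$ is convex, nonnegative and zero at $q$, so it is nondecreasing along rays from $q$. Hence $\|y^k-q^k\|\ge t>0$ forces $D_f(y^k,q^k)\ge\inf_j\nu_f(q^j,t)>0$. This can happen for only finitely many $k$. ∎

## 3 The inexact method and its averages

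**Algorithm 1** ([8]) *Fix $p^0\in B$, $\sigma\in[0,1)$ and numbers $\alpha_k\ge0$ with $\alpha:=\sum_k\alpha_k<\infty$. For $k=0,1,\dots$, choose $c_k>0$, $\varepsilon_k\ge0$, $x^k$, $v^k$ and $p^{k+1}$ such that*

$$v^k\in T^{\varepsilon_k}(x^k),\qquad \nabla f(p^{k+1})=\nabla f(p^k)-c_kv^k, \tag{3.1}$$

$$D_f(x^k,p^{k+1})+c_k\varepsilon_k\le\sigma D_f(x^k,p^k)+\alpha_k. \tag{3.2}$$

The left side of (3.2) is the error measure denoted by $R_{p^k,c_k}(\varepsilon_k,x^k,v^k)$ in [8]. Assumption **A2** makes the equation in (3.1) solvable for $p^{k+1}$. We have no other use for it, since our results apply to any infinite sequences satisfying (3.1) and (3.2).

**Throughout Sections 3 and 4 we assume A1, A4 and $c:=\inf_kc_k>0$.** For $m\ge0$ and $n\ge1$, define the block average

$$\bar x^{m,n}=\frac{\sum_{k=m}^{m+n-1}c_kx^k}{\sum_{k=m}^{m+n-1}c_k}. \tag{3.3}$$

**Lemma 3.1** *If $w\in T(y)$, then for all $k,m\ge0$ and $n\ge1$,*

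$$D_f(y,p^k)-D_f(y,p^{k+1})+\alpha_k\ \ge\ (1-\sigma)D_f(x^k,p^k)+c_k\langle w,x^k-y\rangle, \tag{3.4}$$

$$\langle w,\bar x^{m,n}-y\rangle\ \le\ \frac{D_f(y,p^m)+\alpha}{nc}. \tag{3.5}$$

*Proof.* By (2.3), (3.1) and (2.2),

$$\begin{aligned}
D_f(y,p^k)-D_f(y,p^{k+1})&=D_f(x^k,p^k)-D_f(x^k,p^{k+1})+c_k\langle v^k,x^k-y\rangle\\
&\ge D_f(x^k,p^k)-D_f(x^k,p^{k+1})-c_k\varepsilon_k+c_k\langle w,x^k-y\rangle .
\end{aligned}$$

Now (3.2) gives (3.4). Summing (3.4) over $m\le k<m+n$ and using $D_f\ge0$, we get

$$\sum_{k=m}^{m+n-1}c_k\langle w,x^k-y\rangle\le D_f(y,p^m)+\alpha .$$

Division by $\sum_{k=m}^{m+n-1}c_k\ge nc$ yields (3.5). ∎

## 4 Convergence analysis

Theorems 4.2, 4.3 and 4.4 below are Theorems 4.4, 4.5 and 4.7 of [8], without **A3**. We first record what (3.4) gives for $w=0$.

**Proposition 4.1** *If $0\in T(z)$, then $\{D_f(z,p^k)\}$ converges, $\{p^k\}$ is bounded, and*

$$\|x^k-p^k\|\to0,\qquad\|x^{k+1}-x^k\|\to0 .$$

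*Proof.* By (3.4) with $(y,w)=(z,0)$, the nonnegative sequence $D_f(z,p^k)+\sum_{j\ge k}\alpha_j$ decreases by at least $(1-\sigma)D_f(x^k,p^k)$ at step $k$. Hence $\{D_f(z,p^k)\}$ converges and $D_f(x^k,p^k)\to0$. By (3.2), also $D_f(x^k,p^{k+1})\to0$.

Assumption **A1** bounds $\{p^k\}$, so Lemma 2.1 gives $\|x^k-p^k\|\to0$ and $\|x^k-p^{k+1}\|\to0$. The triangle inequality then gives $\|x^{k+1}-x^k\|\to0$. ∎

**Theorem 4.2** *Assume **A1**, **A4** and $\inf_kc_k>0$. If $T^{-1}(0)\ne\emptyset$, then $\{p^k\}$ and $\{x^k\}$ are bounded and have the same weak cluster points, all of which solve* (1.1).

*Proof.* By Proposition 4.1, only the last assertion remains. Let $x^{m_j}\rightharpoonup u$, and fix $y$ and $w\in T(y)$. Applying (2.4) with a zero $z$ of $T$ shows that $M:=\sup_mD_f(y,p^m)$ is finite.

For each fixed $n$,

$$\|\bar x^{m,n}-x^m\|\le\sum_{k=m}^{m+n-1}\|x^{k+1}-x^k\|\to0\qquad(m\to\infty).$$

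Thus $\bar x^{m_j,n}\rightharpoonup u$ as $j\to\infty$, and (3.5) gives

$$\langle w,u-y\rangle\le\frac{M+\alpha}{nc}.$$

Since $n$ is arbitrary, $\langle w,u-y\rangle\le0$. By (2.1), $0\in T(u)$. ∎

As in [8], $\nabla f$ is called *weak-to-weak\* continuous* if $q^k\rightharpoonup q$ implies $\langle\nabla f(q^k),y\rangle\to\langle\nabla f(q),y\rangle$ for every $y\in B$.

**Theorem 4.3** *Assume **A1**, **A4** and $\inf_kc_k>0$. If $T^{-1}(0)\ne\emptyset$ and $\nabla f$ is weak-to-weak\* continuous, then $\{p^k\}$ and $\{x^k\}$ converge weakly to the same solution of* (1.1).

*Proof.* Let $z$ and $z'$ be weak cluster points of $\{p^k\}$. Both are zeroes by Theorem 4.2. The function

$$\varphi(p):=D_f(z,p)-D_f(z',p)=f(z)-f(z')-\langle\nabla f(p),z-z'\rangle$$

is weakly sequentially continuous, and $\{\varphi(p^k)\}$ converges by Proposition 4.1. Therefore $\varphi(z)=\varphi(z')$, that is, $-D_f(z',z)=D_f(z,z')$. Both sides must vanish, so $z=z'$ by Lemma 2.1. Theorem 4.2 now gives the conclusion. ∎

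**Theorem 4.4** *Assume $\inf_kc_k>0$. If $T^{-1}(0)=\emptyset$, then $\{x^k\}$ is unbounded.*

*Proof.* If $\{x^k\}$ is bounded, then $\{\bar x^{0,n}\}$ is bounded and has a weak cluster point $u$. By (3.5) with $m=0$, we have $\langle w,u-y\rangle\le0$ whenever $w\in T(y)$. Hence $0\in T(u)$ by (2.1). ∎

## 5 The residuals without uniform continuity

If a zero exists and **A3** holds as well, Proposition 4.1 and (3.1) immediately give $\|v^k\|\to0$, the fact on which the proof in [8] relies. The following example shows that **A1**, **A2** and **A4** do not imply it.

**Example 5.1** Let $B=\ell_2$, with orthonormal basis $e_0,e_1,\dots$, and set

$$h(x)=\max_{\|v\|\le1}\Big\{\langle v,x\rangle-\sum_{i\ge0}2^{-i}v_i^2\Big\},\qquad f(x)=\tfrac12\|x\|^2+h(x).$$

The function $h$ is convex, nonnegative and Lipschitz. Its subdifferential at $x$ is the set of maximizers, which is a singleton by strict concavity. So $h$ is Gateaux differentiable. Since $D_f(x,p)\ge\frac12\|x-p\|^2$, both **A1** and **A4** hold. For every $v$, the coercive continuous convex function $f-\langle v,\cdot\rangle$ attains its minimum, which gives **A2**.

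At $p^k=2^{1-k}e_k$ the maximizer is $e_k$, so

$$\nabla f(p^k)=(1+2^{1-k})e_k,\qquad D_f(0,p^k)=2^{1-2k}+2^{-k}.$$

Let $T$ be the normal cone operator of $\{0\}$, so that $T(0)=B^*$. Take

$$x^k=0,\quad c_k=1,\quad \varepsilon_k=\sigma=0,\quad \alpha_k=D_f(0,p^{k+1}),\quad v^k=\nabla f(p^k)-\nabla f(p^{k+1}).$$

Then $\sum_k\alpha_k<\infty$ and (3.1)–(3.2) hold, so Theorem 4.2 applies. Yet $\|v^k\|\ge\sqrt2$ for every $k$. In particular, $f$ does not satisfy **A3**.
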